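\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}

\title{How Much Bias Can Minimax-Regret Dominance Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent estimator of a scalar parameter can be averaged with a faster but possibly misspecified one. Under local misspecification, de Chaisemartin and D'Haultf\oe uille (2020) find that the largest asymptotic gain in mean-squared error from their average exceeds the largest loss, if the bias of the consistent estimator is at most 0.4 standard errors. We determine how far this condition can be relaxed, over all combinations of the two estimators in the Gaussian limit. It cannot be dropped: no combination has this property at all biases of both signs. But 0.4 can be replaced by any known bound $M$. As $M\to\infty$, the best margin between gain and loss that one can guarantee is equivalent to $\kappa M^{-4}$, where $\kappa\in[0.084,0.59]$ is the value of an extremal problem. Scaling down their weight attains this rate, whereas the best margin of soft thresholding is equivalent to $e^{-M^2}/(\pi M^4)$. Under absolute error, their original estimator has the property whatever the bias.
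\end{abstract}

\section{Introduction}

Suppose that a scalar parameter $\beta_0$ has a consistent estimator $\bh_C$, and a second estimator $\bh_E$ that converges faster, but possibly to the wrong value. \citet{dcdh}, hereafter dCDH, study the average $\bh_{MSE}$ of the two whose weight minimizes an estimate of the mean-squared error (MSE). They say that an estimator dominates $\bh_C$ in the minimax-regret sense if, as the local misspecification of $\bh_E$ varies, its largest asymptotic MSE gain over $\bh_C$ exceeds its largest loss. Their Theorem 3.2, whose last step is a simulation, states that $\bh_{MSE}$ dominates $\bh_C$ when $|b|\le 0.4$, where $b$ is the asymptotic bias of $\bh_C$ divided by its asymptotic standard deviation.

\medskip
This restriction matters in their motivating example. In a regression discontinuity design, $\bh_C$ is a local linear estimator and $\bh_E$ comes from a global linear fit. The MSE-optimal bandwidth makes the squared bias of $\bh_C$ a quarter of its variance, so that $|b|=1/2$ \citep[see][for a worst-case version]{ak}. With a bandwidth twice as large, $|b|$ is about $2.8$. One would like to know whether the restriction reflects the choice of $\bh_{MSE}$ or applies to every way of combining the two estimators.

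\medskip
We answer this question in the Gaussian limit problem of dCDH. Call \emph{margin} the largest gain minus the largest loss, in units of the variance of $\bh_C$. We first show that no combination has a positive margin at every $b\in\R$. We then show that there is nonetheless no critical level of bias. Given any $M$, multiplying the weight of dCDH by a suitable factor of order $1/(1+M^2)$ yields an estimator that dominates $\bh_C$ for all $|b|\le M$. Finally, the best margin that can be guaranteed over $|b|\le M$ satisfies
$$D^*(M)\sim\kappa M^{-4}\qquad\text{as }M\to\infty,$$
and this scaled estimator attains the rate. We characterize $\kappa$ by an extremal problem and bound it, but we do not have a closed form for it.

\medskip
Two extensions follow. The first concerns estimators that add to $\bh_C$ a nondecreasing function of $\bh_E-\bh_C$. In that class we solve the problem exactly for every $M$. Soft thresholding is optimal, and its margin is equivalent to $e^{-M^2}/(\pi M^4)$. The second concerns the loss function. Under absolute error, $\bh_{MSE}$ itself dominates $\bh_C$ for every $b$. Under the loss $|\cdot|^q$ with $q>1$, no estimator that stays within a fixed number of standard errors of $\bh_C$ does so.

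\medskip
When $b=0$, the limit problem is that of shrinking a normal mean towards a point, and $\bh_{MSE}$ corresponds to the rule of \citet{thompson}. The trade-off between a gain near that point and a loss elsewhere has been studied by \citet{hl}, \citet{em}, \citet{bickel83,bickel84} and \citet{magnus}. Closest to us, \citet{aks} derive optimally adaptive combinations, find that soft thresholding approximates them well, and show that risk-limited versions of them have the dominance property of dCDH. \citet{oberst} bound the worst-case MSE of the plug-in average, while \citet{czy} and \citet{lbd} recommend soft thresholding. The comparisons in these papers take an unbiased, or asymptotically unbiased, estimator as the benchmark. For $b\neq0$, the only result on minimax-regret dominance that we know of is that of dCDH. Our tools are classical: a comparison of risks at two parameter values, in the spirit of \citet{bl}, the Hermite expansion behind the bounds of \citet{bhatt}, and single-crossing arguments as in \citet{karlin}.

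\medskip
Section \ref{sec:main} states the limit problem and the three main theorems. Section \ref{sec:ext} contains the two extensions, and all proofs are in Section \ref{sec:proofs}.

\section{Set up and main results}\label{sec:main}

Let $\widehat\sigma$ be a standard error for $\bh_C$. Up to a rescaling of $h$, the following conditions hold under Assumption 2 of dCDH and their local alternatives.

\begin{hyp}\label{hyp:setup} (Set-up) For some $r_n\to\infty$, $\sigma_C>0$ and $(b,h)\in\R^2$:
\begin{enumerate}
\item $r_n(\bh_C-\beta_0)/\sigma_C\convD V\sim\mathcal N(b,1)$ and $r_n\widehat\sigma\convP\sigma_C$.
\item $r_n(\bh_E-\beta_0)/\sigma_C\convP h$.
\end{enumerate}
\end{hyp}

A \emph{correction} is a measurable function $\psi:\R\to\R$. It defines the estimator
$$\bh_\psi=\bh_C+\widehat\sigma\,\psi\big((\bh_E-\bh_C)/\widehat\sigma\big).$$
If $\psi$ is almost everywhere continuous, the continuous mapping theorem gives
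$$r_n(\bh_\psi-\beta_0)/\sigma_C\convD U=V+\psi(h-V).$$
The limit of $\bh_{MSE}$ is obtained with $\psi_0(x)=x/(1+x^2)$. Because $\bh_E$ is not random in the limit, any function of the two estimators takes this form once the value of $\bh_E$ is fixed. Like dCDH, we compare the risks of the limits $U$ and $V$, and let $h$ range over $\R$ for each $b$. Our impossibility results cover all corrections, and those we construct are continuous.

\medskip
Let $Z\sim\mathcal N(0,1)$ and write $V=b-Z$ and $g=h-b$, so that $h-V=g+Z$. Define
$$m(g)=E[\psi(g+Z)],\qquad s(g)=E[\psi(g+Z)^2].$$
If $s$ is unbounded, then $\sup_hE(U^2)=\infty$ for every $b$, and dominance fails. We can therefore restrict attention to the set $\cP$ of corrections with bounded $s$. As $m'(g)=E[Z\psi(g+Z)]$, the excess MSE is
\begin{equation}\label{eq:Lambda}
\Lambda_\psi(g,b)=E(U^2)-E(V^2)=s(g)+2\left[b\,m(g)-m'(g)\right].
\end{equation}

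\begin{definition} (Gain, loss and margin) For $\psi\in\cP$, let
$$G_\psi(b)=\sup_g\,[-\Lambda_\psi(g,b)],\qquad L_\psi(b)=\sup_g\Lambda_\psi(g,b),\qquad D_\psi(b)=G_\psi(b)-L_\psi(b).$$
The correction $\psi$ dominates at $b$ if $D_\psi(b)>0$. The best guaranteed margin is
$$D^*(M)=\sup_{\psi\in\cP}\,\inf_{|b|\le M}D_\psi(b).$$
\end{definition}

Our first result applies to all corrections.\footnote{The results on squared error also apply when the two estimators converge at the same rate. Suppose that their asymptotic variances are $\sigma_C^2>\sigma_E^2$, that their asymptotic covariance is $\sigma_E^2$, and that $\bh_C$ has asymptotic bias $\mu$. If $\widehat\sigma$ is now the standard error of $\bh_E-\bh_C$, the limiting excess MSE is $(\sigma_C^2-\sigma_E^2)\Lambda_\psi(g,b)$, where $b=\mu/(\sigma_C^2-\sigma_E^2)^{1/2}$ and $g$ is the mean of the limit of $(\bh_E-\bh_C)/\widehat\sigma$.}

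\begin{thm}\label{thm:limit} (Limits to dominance) Let $\psi\in\cP$.
\begin{enumerate}
\item For all $b\ge1$, $D_\psi(b)+D_\psi(-b)\le 6b^{-4}$. Hence $D^*(M)\le 3M^{-4}$ for $M\geq 1$.
\item If $b\ge1$ and $\psi$ dominates at both $b$ and $-b$, then $G_\psi(\pm b)\le 20/b$.
\item Unless $\psi=0$ almost everywhere, $\limsup_{b\to\infty}\,[D_\psi(b)+D_\psi(-b)]<0$. Hence no correction dominates at every $b\in\R$.
\end{enumerate}
\end{thm}

By Point 3, some restriction on the bias is unavoidable. By Point 2, it is not only the margin that must be small when the bias is large. The gain itself is then $O(1/b)$, although the MSE of $\bh_C$ is $1+b^2$.

\medskip
The rate in Point 1 is attained by $\bh_C+\eps(\bh_{MSE}-\bh_C)$, whose correction is $\eps\psi_0$, for a suitable $\eps$. Let $m_0(g)=E[\psi_0(g+Z)]$ and, for $b\ge0$,
$$d(b)=\max_g\,[b\,m_0(g)+m_0'(g)]-\max_g\,[b\,m_0(g)-m_0'(g)].$$

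\begin{thm}\label{thm:damped} (Scaling down the weight of $\bh_{MSE}$)
\begin{enumerate}
\item There is $c_0>0$ such that $d(b)\ge c_0/(1+b^2)$ for all $b\ge0$.
\item Let $M\ge0$ and $\eps_M=2\min_{0\le b\le M}d(b)$. Then $\eps_M\in(0,1]$ and, for all $|b|\le M$,
$$D_{\eps_M\psi_0}(b)\ge\frac{\eps_M^2}{2}\ge\frac{2c_0^2}{(1+M^2)^2}.$$
\end{enumerate}
\end{thm}

The exponent 4 has a simple origin. For large $b$, the gain and the loss of $\eps\psi_0$ are both close to $2\eps b\max m_0$. Their parts that are linear in $\eps$ differ only by a term of order $\eps/b^2$, proportional to the third derivative of $m_0$ at its peak. The term $s$ in \eqref{eq:Lambda} costs an amount of order $\eps^2$. Balancing the two gives $\eps\asymp b^{-2}$ and a margin of order $b^{-4}$. The next theorem shows that no correction can do better than to optimize this balance. Let
$$J(\psi)=\tfrac43m'''(0)-2s(0),\qquad \cK=\big\{\psi\in\cP:\ |m(g)|\le m(0)\text{ for all }g\big\},\qquad \kappa=\sup_{\psi\in\cK}J(\psi).$$

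\begin{thm}\label{thm:exact} (Exact asymptotics of the best margin)
\begin{enumerate}
\item $0.084\le\kappa\le0.59$.
\item $\lim_{M\to\infty}M^4D^*(M)=\kappa$.
\end{enumerate}
\end{thm}

\section{Extensions}\label{sec:ext}

\subsection{Monotone corrections}

Soft thresholding at level $a\ge0$ is the correction $x\mapsto\max(-a,\min(x,a))$. Unlike $\psi_0$, it is nondecreasing. Define $D^\uparrow(M)$ as $D^*(M)$, but with the supremum taken over nondecreasing corrections only. Let
$$T(x)=E[(Z-x)_+],\qquad F(w,a)=2\int_{w-a}^{w+a}T(x)\,dx-2a^2.$$

\begin{thm}\label{thm:mono} (The best monotone correction)
\begin{enumerate}
\item For all $M\ge0$, $D^\uparrow(M)=\max_{a\ge0}F(M,a)$. This value is attained by soft thresholding at the maximizing $a$.
\item For all $M\geq 0$, $2T(M)^2\le D^\uparrow(M)\le4T(M)^2$, and the threshold $a=T(M)$ guarantees the lower bound. As $M\to\infty$, $D^\uparrow(M)\sim e^{-M^2}/(\pi M^4)$.
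\end{enumerate}
\end{thm}

For the MSE-optimal bandwidth, $M=1/2$, and the threshold $T(1/2)\approx0.2$ guarantees a margin above $0.078$. For large $M$, on the other hand, monotone corrections fall short of $D^*(M)$ by a factor of order $e^{M^2}$.

\subsection{Other loss functions}

For $q\ge1$ and bounded $\psi$, define $D_{\psi,q}(b)$ as $D_\psi(b)$, with $\Lambda_\psi$ replaced by $\Lambda_{\psi,q}(g,b)=E|U|^q-E|V|^q$.

\begin{thm}\label{thm:loss} (Dominance without a bound on the bias)
\begin{enumerate}
\item $D_{\psi_0,1}(b)>0$ for every $b\in\R$.
\item If $q>1$, no bounded correction satisfies $D_{\psi,q}(b)>0$ for every $b\in\R$.
\end{enumerate}
\end{thm}

Point 1 shows that under absolute error, the conclusion of dCDH holds for their own estimator, with no tuning and no condition on $b$. Point 2 shows that for bounded corrections, absolute error is the only convex power loss under which this can happen.

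\section{Proofs}\label{sec:proofs}

We write $\phi$ for the standard normal density and $\|\cdot\|$ for the supremum norm on $\R$. We drop the index $\psi$ when it is clear, and $m$ and $s$ inherit the sub- and superscripts of their correction.

\medskip
Let $\psi\in\cP$. Since $m(g+z)=E[\psi(g+Z)e^{zZ-z^2/2}]$, the function $m$ is entire and $m^{(k)}(g)=E[\psi(g+Z)H_k(Z)]$, where $H_k$ is the $k$th Hermite polynomial. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:parseval}
s(g)=\sum_{k\ge0}\frac{m^{(k)}(g)^2}{k!},\qquad |m(g+z)|\le\sqrt{s(g)}\,e^{|z|^2/2}\quad(z\in\mathbb C).
\end{equation}
In particular, each derivative of $m$ is bounded on $\R$. The reflected correction $x\mapsto-\psi(-x)$ has excess MSE $\Lambda(-g,-b)$. Thus $G$, $L$ and $D$ are even when $\psi$ is odd. Finally, let $b>0$ and $t=1/b$. The error formula of the trapezoidal rule, applied to $m'$, gives
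\begin{equation}\label{eq:trap}
b\,[m(g+t)-m(g-t)]-m'(g+t)-m'(g-t)=-\tfrac23t^2m'''(\xi)
\end{equation}
for some $\xi\in[g-t,g+t]$. We need two lemmas.

\begin{lemma}\label{lem:two}
Let $\psi\in\cP$, $b\ge1$, $t=1/b$ and $S(g)=\Lambda(g+t,b)+\Lambda(g-t,-b)$. For all $g$:
\begin{enumerate}
\item[(a)] $S(g)\ge\big(\sqrt{s(g)}-\tfrac32t^2\big)^2-3t^4$;
\item[(b)] $S(g)\ge(2-t^2)s(g)-\tfrac43t^2m'''(g)-2t^4\sqrt{s(g)}$;
\item[(c)] $-\Lambda(g-t,-b)\le2b\,m(g)+3t\sqrt{s(g)}\le5b\sqrt{s(g)}$;
\item[(d)] $L(b)\ge2b\sup m$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} expanding $m$ around $g$ in \eqref{eq:Lambda},
$$S(g)=s(g+t)+s(g-t)-4\sum_{j\ge1}\frac{2j\,t^{2j}}{(2j+1)!}\,m^{(2j+1)}(g).$$
As $\phi(x-t)+\phi(x+t)\ge2e^{-t^2/2}\phi(x)$, we have $s(g+t)+s(g-t)\ge2e^{-t^2/2}s(g)$. Moreover, $\sum_{j\ge1}4j^2/(2j+1)!=2\sinh1-\cosh1<0.81$. By \eqref{eq:parseval}, the Cauchy--Schwarz inequality and $t\le1$,
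$$S(g)\ge1.2\,s(g)-3.6\,t^2\sqrt{s(g)}=1.2\big(\sqrt{s(g)}-\tfrac32t^2\big)^2-2.7\,t^4,$$
which implies (a). For (b), keep the term $j=1$, and use $2e^{-t^2/2}\ge2-t^2$ and $\sum_{j\ge2}4j^2/(2j+1)!<1/4$. Next,
$$-\Lambda(g-t,-b)\le2b\,[m(g-t)+tm'(g-t)]=2b\,m(g)+2b\sum_{k\ge2}\frac{(1-k)(-t)^k}{k!}\,m^{(k)}(g).$$
Since $\sum_{k\ge2}(k-1)^2/k!=e-1<9/4$, (c) follows in the same way. For (d), take $g_k$ with $m(g_k)\to\sup m$. As $m''$ is bounded, $m'(g_k)\to0$, and we conclude by \eqref{eq:Lambda}. \hfill$\square$

\begin{lemma}\label{lem:shape}
The function $m_0$ is odd, positive on $(0,\infty)$, and tends to zero at infinity with its derivatives. Let $\chi=m_0''/m_0$ on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\chi(g)\le0$, then $\chi'>0$ on $(0,g]$.
\item[(b)] There is $g^*>0$ such that $m_0'>0$ on $(0,g^*)$ and $m_0'<0$ on $(g^*,\infty)$. Moreover, $m_0''<0$ on $(0,g^*]$ and $m_0'''(g^*)>0$.
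\item[(c)] If $0<g_1<g^*<g_2$ and $m_0(g_1)=m_0(g_2)$, then $m_0'(g_1)>-m_0'(g_2)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} for any bounded odd $f$,
\begin{equation}\label{eq:sinh}
E[f(g+Z)]=2e^{-g^2/2}\int_0^\infty f(x)\sinh(gx)\phi(x)\,dx.
\end{equation}
This and dominated convergence give the first sentence. Let $\zeta(x)=\psi_0''(x)/\psi_0(x)=2(x^2-3)/(1+x^2)^2$. This function increases from $-6$ to $0$ on $(0,\sqrt3]$ and is positive afterwards. By \eqref{eq:sinh}, $\chi(g)=E[\zeta(Y)]$, where $Y$ has a density proportional to $\psi_0(x)\sinh(gx)\phi(x)$ on $(0,\infty)$. If $\chi(g)\le0$, then $\zeta-\chi(g)$ changes sign exactly once, from negative to positive, at some $x_0>0$. As $x\mapsto x\coth(gx)$ is strictly increasing,
$$\chi'(g)=E\big[(\zeta(Y)-\chi(g))\,(Y\coth(gY)-x_0\coth(gx_0))\big]>0.$$
So $\chi'>0$ wherever $\chi\le0$, which implies (a).

The set $\{\chi\le0\}$ contains every maximizer of $m_0$. It is not all of $(0,\infty)$, since a positive concave function cannot tend to zero at infinity. By (a), it is an interval $(0,g_c]$, and $m_0'$ decreases strictly on $(0,g_c]$ and then increases strictly to zero. Hence $m_0'$ has a single positive zero $g^*$, and $g^*<g_c$. Also, $m_0'''(g^*)=\chi'(g^*)m_0(g^*)>0$. This proves (b).

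Finally, the function $(m_0')^2-\chi(g^*)m_0^2$ has derivative $2m_0m_0'\,(\chi-\chi(g^*))$, which is negative on both sides of $g^*$. Comparing its values at $g_1$ and $g_2$ gives (c). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:limit}}

\subsubsection*{Proof of Point 1}

Let $t=1/b$ and
\begin{equation}\label{eq:A}
A_+=L(b)-G(-b),\qquad A_-=L(-b)-G(b),\qquad \Sigma=D(b)+D(-b)=-A_+-A_-.
\end{equation}
Take $g_k$ such that $\Lambda(g_k-t,-b)\to-G(-b)$. Then $\limsup_kS(g_k)\le A_+$, so $A_+\ge-3t^4$ by Lemma \ref{lem:two}(a). By reflection, $A_-\ge-3t^4$. Therefore $\Sigma\le6t^4$, and
\begin{equation}\label{eq:Abounds}
-3t^4\le A_\pm\le3t^4-\Sigma.
\end{equation}

\subsubsection*{Proof of Point 2}

By Lemma \ref{lem:two}(a) and \eqref{eq:Abounds}, $\limsup_k\sqrt{s(g_k)}\le\frac32t^2+\sqrt{6t^4-\Sigma}$. By Lemma \ref{lem:two}(c) and reflection, whatever the sign of $\Sigma$,
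\begin{equation}\label{eq:G}
G(\pm b)\le5b\left(\tfrac32t^2+\sqrt{6t^4-\Sigma}\right).
\end{equation}
If $\Sigma\ge0$, the right-hand side is at most $5(\frac32+\sqrt6)/b<20/b$.

\subsubsection*{Proof of Point 3}

By Lemma \ref{lem:two}(d) and reflection, $2b\|m\|\le\max(L(b),L(-b))$. Since $L(\pm b)=G(\mp b)+A_\pm$, \eqref{eq:Abounds} and \eqref{eq:G} give
$$2\|m\|\le5\left(\tfrac32t^2+\sqrt{6t^4-\Sigma}\right)+t\,(3t^4-\Sigma).$$
If $\limsup_{b\to\infty}\Sigma\ge0$, then by Point 1, $\Sigma\to0$ along some sequence $b\to\infty$. Hence $m=0$, and $\psi=0$ almost everywhere by \eqref{eq:parseval}. Such a correction has $D=0$, so it does not dominate either.

\subsection{Proof of Theorem \ref{thm:damped}}

\subsubsection*{Proof of Point 1}

Fix $b\ge0$. By Lemma \ref{lem:shape}, the function $bm_0-m_0'$ tends to zero at infinity, is positive on $(g^*,\infty)$, and has a positive derivative on $(0,g^*]$. For $g\geq 0$, its value at $-g$ is at most its value at $g$. So it attains its maximum at some $g_2>g^*$. Let $g_1\in(0,g^*)$ solve $m_0(g_1)=m_0(g_2)$. By Lemma \ref{lem:shape}(c),
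$$d(b)\ge m_0'(g_1)+m_0'(g_2)>0.$$
As $b\to\infty$, $g_2$ tends to $g^*$, because it maximizes $m_0-m_0'/b$. Evaluate $bm_0+m_0'$ at $g_2-2/b$ and apply \eqref{eq:trap} with $g=g_2-1/b$. This yields $\liminf_{b\to\infty}b^2d(b)\ge\frac23m_0'''(g^*)>0$. The result follows since $d$ is continuous.

\subsubsection*{Proof of Point 2}

By Lemma \ref{lem:shape}(b) and Jensen's inequality, $d(0)\le m_0'(0)=E[Z^2/(1+Z^2)]\le1/2$. So $\eps_M\in(0,1]$. Since $\psi_0$ is odd and $\psi_0^2\le1/4$, \eqref{eq:Lambda} gives, for $\eps>0$,
$$G_{\eps\psi_0}(b)\ge2\eps\max\,(|b|m_0+m_0')-\frac{\eps^2}{4},\qquad L_{\eps\psi_0}(b)\le2\eps\max\,(|b|m_0-m_0')+\frac{\eps^2}{4}.$$
Hence $D_{\eps\psi_0}(b)\ge2\eps\,d(|b|)-\eps^2/2$. Take $\eps=\eps_M$ and use Point 1.

\subsection{Proof of Theorem \ref{thm:exact}}

\subsubsection*{Proof of Point 1}

The set $\cK$ is a cone, and $\sup_{\lambda\ge0}J(\lambda\psi)=\frac29\,(m'''(0))_+^2/s(0)$ whenever $s(0)>0$. For $\psi(x)=xe^{-x^2}$, we have $m(g)=3^{-3/2}ge^{-g^2/3}$. Its absolute value is maximal at $g_0=\sqrt{3/2}$, so $\psi(g_0+\cdot)\in\cK$. Direct computation gives $m'''(g_0)=\frac43\,3^{-3/2}e^{-1/2}$ and $s(g_0)=\frac{13}{50}\,5^{-1/2}e^{-3/5}$. Hence $\kappa\ge0.084$.

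Conversely, any $\psi\in\cK$ satisfies $m'(0)=0$ and $[m(y)-m(-y)]/2\le m(0)$. Thus, for all $y,\lambda\ge0$,
\begin{align*}
m'''(0)&\le m'''(0)+\lambda\Big[m(0)-\sum_{k\ge3,\ k\text{ odd}}\frac{y^k}{k!}\,m^{(k)}(0)\Big]\\
&\le\sqrt{s(0)}\,\big[6-2\lambda y^3+\lambda^2\big(1+\sinh (y^2)-y^2\big)\big]^{1/2},
\end{align*}
by \eqref{eq:parseval} and the Cauchy--Schwarz inequality. Taking $y^2=3$ and the best $\lambda$ gives $\kappa\le\frac29\,[6-27/(\sinh3-2)]<0.59$.

\subsubsection*{Proof of Point 2}

\emph{Step 1: a smoothing operation.} For $\tau\in(0,1)$, let $\rho=\sqrt{1-\tau^2}$, $a_\tau=\tau^3/(2+2\tau)$ and
$$\psi^\tau(x)=E\left[\psi(\rho x+\tau Z)\,e^{-\tau(\tau x-\rho Z)^2/2}\right].$$
This function is continuous. If $X\sim\mathcal N(g,1)$ is independent of $Z$, then $\rho X+\tau Z$ and $\tau X-\rho Z$ are independent normal variables with means $\rho g$ and $\tau g$ and unit variances. Using Jensen's inequality for $s^\tau$, we obtain
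\begin{equation}\label{eq:smooth}
m^\tau(g)=(1+\tau)^{-1/2}m(\rho g)\,e^{-a_\tau g^2},\qquad s^\tau(g)\le s(\rho g)\,e^{-a_\tau g^2}.
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:growth}
\psi^\tau(x)^2\le s(0)\int\frac{\phi((y-\rho x)/\tau)^2}{\tau^2\phi(y)}\,dy=\frac{s(0)}{\sqrt{1-\rho^4}}\exp\left(\frac{\rho^2x^2}{1+\rho^2}\right).
\end{equation}

\medskip\noindent
\emph{Step 2: if $\psi_k\in\cP$, $s_k(0)$ is bounded and $\|m_k\|-m_k(0)\to0$, then $\limsup_kJ(\psi_k)\le\kappa$.}
Pass to a subsequence along which $J(\psi_k)$ tends to its limit superior. By \eqref{eq:parseval} and Montel's theorem, we may also assume that $s_k(0)\to\bar s$ and that $m_k\to m_\infty$ locally uniformly on $\mathbb C$. Then $\|m_\infty\|=m_\infty(0)$, so $m_\infty'(0)=0$. If $m_\infty(0)=0$, then $m_\infty=0$ and $\lim J(\psi_k)\le0$.

Otherwise, fix $\tau$ and let $g_k$ maximize $|m_k^\tau|$. By \eqref{eq:smooth}, $\|m_k\|e^{-a_\tau g_k^2}\ge m_k(0)$. So $g_k\to0$, and $m_k^\tau(g_k)>0$ for large $k$. For such $k$, $\psi_k^\tau(g_k+\cdot)\in\cK$. As $\rho^2/(1+\rho^2)<1/2$, \eqref{eq:growth} and dominated convergence give $s_k^\tau(g_k)-s_k^\tau(0)\to0$. Together with \eqref{eq:smooth}, this yields
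$$\kappa\ge\limsup_k\left[\tfrac43(m_k^\tau)'''(g_k)-2s_k^\tau(g_k)\right]\ge\tfrac43(1+\tau)^{-1/2}\rho^3m_\infty'''(0)-2\bar s.$$
As $\tau\to0$, the right-hand side tends to $\lim J(\psi_k)$.

\medskip\noindent
\emph{Step 3: upper bound.} Let $b=M$ and $t=1/M$. By Theorem \ref{thm:damped}, for each large $M$ there is $\psi\in\cP$ with $\min(D(M),D(-M))\ge D^*(M)-t^5>0$. All constants implicit in $O(\cdot)$ below are absolute. In the notation \eqref{eq:A}, $|A_\pm|\le3t^4$ by \eqref{eq:Abounds}.

Choose $g_+$ with $\Lambda(g_+-t,-M)\le-G(-M)+t^5$. Then $S(g_+)\le A_++t^5$. Lemma \ref{lem:two}(a) gives $s(g_+)=O(t^4)$, and Lemma \ref{lem:two}(c) and (d) give
$$2M\sup m\le L(M)=G(-M)+A_+\le2M\,m(g_+)+O(t^3).$$
Using also Lemma \ref{lem:two}(b), and repeating the argument for the reflected correction, we obtain two points $g_+$ and $g_-$ such that
\begin{gather}
s(g_\pm)=O(t^4),\qquad \sup m-m(g_+)=O(t^4),\qquad m(g_-)-\inf m=O(t^4),\label{eq:near}\\
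-A_\pm\le\tfrac43t^2m'''(g_\pm)-2s(g_\pm)+O(t^5).\label{eq:Aupper}
\end{gather}
Let $c=(\sup m+\inf m)/2$, which is $O(t^2)$, and define
$$\psi_+(x)=M^2[\psi(g_++x)-c],\qquad\psi_-(x)=-M^2[\psi(g_--x)-c].$$
By \eqref{eq:near}, $s_\pm(0)=O(1)$ and $\|m_\pm\|-m_\pm(0)=O(t^2)$. Also $m_\pm'''(0)=M^2m'''(g_\pm)$. As $m(g_+)+m(g_-)=2c+O(t^4)$,
$$t^4[s_+(0)+s_-(0)]=s(g_+)+s(g_-)-2c^2+O(t^6)\le s(g_+)+s(g_-)+O(t^6).$$
Adding the two inequalities \eqref{eq:Aupper} then gives $2M^4D^*(M)\le J(\psi_+)+J(\psi_-)+O(t)$. By Step 2, $\limsup_MM^4D^*(M)\le\kappa$.

\medskip\noindent
\emph{Step 4: lower bound.} Fix $\kappa'\in(0,\kappa)$. We build an odd correction from three distant pieces. Two mirror-image peaks handle large biases, and a low but steep piece handles the other biases.

Take $\psi\in\cK$ with $J(\psi)>\kappa'$. By \eqref{eq:smooth}, $\psi_1=\psi^\tau$ satisfies $J(\psi_1)>\kappa'$ for small $\tau$. Moreover, $s_1$ tends to zero at infinity, and $|m_1(g)|\le Be^{-a_\tau g^2}$ with $B=m_1(0)>0$. Choose $\delta>0$ such that, on $I=[-2\delta,2\delta]$,
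$$m_1>0\qquad\text{and}\qquad\tfrac43\inf_Im_1'''-2\sup_Is_1>\kappa'.$$
Then choose $\Omega>0$ so large that
$$\theta_1=e^{-a_\tau\delta^2}+\|m_1'\|/\Omega<1,\qquad\theta_2=(2B/\delta+\|m_1'\|)/\Omega<1.$$
Let $u(g)=\int_0^1\sin(yg)\,dy$. We have $|u|\le1$ and $u'(0)=1/2$. Since $u'>-1/2$ and $u'$ tends to zero at infinity, $\theta=2\sup(-u')$ lies in $[0,1)$. Put $\eta=B(1-\theta)/2$, $\omega=2\Omega/\eta$ and
$$\psi_2(x)=\eta\int_0^1e^{\omega^2y^2/2}\sin(\omega yx)\,dy,\qquad \psi_3(x)=\psi_1(x-R)-\psi_1(-x-R)+\psi_2(x).$$
Then $m_2(g)=\eta u(\omega g)$. By the Riemann--Lebesgue lemma, $\psi_2$ and hence $s_2$ tend to zero at infinity. The correction $\psi_3$ is odd and belongs to $\cP$.

Let $\theta_3=(1+\theta)/2$, $\gamma=(1-\max_i\theta_i)/3$ and $N_b=\max(bB,\Omega)$. We claim that if $R$ is large enough, then for all $b\ge0$:
\begin{enumerate}
\item[(i)] $\sup\,(bm_3+m_3')\ge(1-\gamma)N_b$;
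\item[(ii)] $bm_3(g)-m_3'(g)\le(1-2\gamma)N_b$, unless $b\ge2/\delta$ and $|g-R|\le\delta$;
\item[(iii)] $\frac43\inf_{R+I}m_3'''-2\sup_{R+I}s_3>\kappa'$.
\end{enumerate}
Indeed, at a given $g$, keep only the piece whose center ($R$, $-R$ or $0$) is nearest. By \eqref{eq:parseval}, this changes $m_3$, $m_3'$, $m_3'''$ and $s_3$ by $o(1)$ as $R\to\infty$, uniformly in $g$. It thus changes $(bm_3\pm m_3')/N_b$ by $o(1)$, uniformly in $(g,b)$. Now (iii) is immediate, and (i) follows by evaluating at $g=R$ and $g=0$. For (ii), the piece at $0$ contributes at most $b\eta+\theta\Omega\le\theta_3N_b$. The piece at $-R$ contributes at most $\theta_1N_b$, since its mean is negative when $|g+R|\le\delta$. The piece at $R$ contributes at most $\theta_1N_b$ if $|g-R|>\delta$, and at most $\theta_2N_b$ if $b<2/\delta$. This proves the claim.

Fix such an $R$. Consider the correction $\eps\psi_3$ with $\eps=M^{-2}$, and let $0\le b\le M$. If the inequality in (ii) holds at $(g,b)$, then by \eqref{eq:Lambda} and (i),
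$$G(b)-\Lambda(g,b)\ge2\eps\gamma\Omega-2\eps^2\|s_3\|\ge\kappa'\eps^2$$
for all $M$ above a threshold that does not depend on $(g,b)$. Otherwise, $t=1/b$ satisfies $t^2\ge\eps$ and $[g-2t,g]\subset R+I$. Since $G(b)=G(-b)\ge-\Lambda(g-2t,-b)$, \eqref{eq:trap} and (iii) give, for some $\xi\in R+I$,
$$G(b)-\Lambda(g,b)\ge\tfrac43\eps t^2m_3'''(\xi)-\eps^2[s_3(g)+s_3(g-2t)]\ge\kappa'\eps^2.$$
As $D$ is even, $D^*(M)\ge\kappa'M^{-4}$ for large $M$. Letting $\kappa'\uparrow\kappa$ completes the proof.

\subsection{Proof of Theorem \ref{thm:mono}}

\subsubsection*{Proof of Point 1}

A nondecreasing $\psi\in\cP$ is bounded, by Fatou's lemma. Write its limits at $\pm\infty$ as $c\pm a$, with $a\ge0$. By reflection, we may assume that $c\ge0$. Let $b\ge0$ and $w=b+c$. Letting $h\to\infty$ shows that
$$L(b)\ge(w+a)^2-b^2.$$
Moreover, $|U|\ge(|V+c|-a)_+$ for every $h$. Let $Q(x)=E[(Z-x)_+^2]$, so that $Q'=-2T$. Then
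$$G(b)\le1+b^2-E\left[(|V+c|-a)_+^2\right]=b^2-(w-a)^2+Q(w-a)-Q(w+a).$$
Hence $D(b)\le F(w,a)-2(w^2-b^2)$. As $T$ is decreasing, $F$ is nonincreasing in $w$. So $D(M)\le F(M,a)$.

For soft thresholding, $c=0$ and $U$ is the median of $V-a$, $h$ and $V+a$. Thus $\partial_hE(U^2)=2h\,P(|V-h|<a)$. The risk is minimal at $h=0$, where $|U|=(|V|-a)_+$, and for $b\geq 0$ its supremum is its limit as $h\to\infty$. Both bounds above are then equalities. Therefore $D(b)=F(|b|,a)\ge F(M,a)$ for all $|b|\le M$.

\subsubsection*{Proof of Point 2}

We have $F(M,0)=0$, $\partial_aF(M,0)=4T(M)$ and $\partial_a^2F(M,a)=2P(|Z-M|\le a)-4$. So
$$4T(M)a-2a^2\le F(M,a)\le4T(M)a-a^2.$$
This gives the two bounds, and shows that the maximum is attained in $[0,4T(M)]$. On that interval, $\partial_a^2F\to-4$ uniformly as $M\to\infty$. Hence $D^\uparrow(M)\sim2T(M)^2$, and $T(M)\sim\phi(M)/M^2$.

\subsection{Proof of Theorem \ref{thm:loss}}

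\subsubsection*{Proof of Point 1}

As $\psi_0$ is odd, we may take $b\ge0$. Let $\bar m=m_0(g^*)=\|m_0\|$. We show that the largest loss is at most $\bar m$, and that the largest gain exceeds $\bar m$.

Almost surely, $U$ lies strictly between $V$ and $h$. Let $x_-=\max(-x,0)$. If $h\ge0$, then $U_-\le V_-$, with strict inequality when $V<0$. Since $|x|=x+2x_-$ and $E(U-V)=m_0(g)$,
\begin{equation}\label{eq:abs}
\Lambda_{\psi_0,1}(g,b)<m_0(g)\qquad\text{whenever }h=g+b\ge0.
\end{equation}
In the same way, $\Lambda_{\psi_0,1}(g,b)<-m_0(g)$ whenever $h\le0$. So the largest loss is at most $\bar m$. If $b\ge g^*$, then \eqref{eq:abs} at $g=-g^*$ shows that the largest gain exceeds $\bar m$.

\medskip
Suppose now that $0\le b<g^*$. At $h=0$, $|U|=|V|-|\psi_0(V)|$, so the gain is $\ell(b)=E|\psi_0(b+Z)|$. By \eqref{eq:sinh}, for $b>0$, $\ell'(b)$ has the sign of
$$\int_0^\infty\psi_0'(x)\,\frac{\sinh(bx)}{\sinh b}\,\phi(x)\,dx.$$
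For $x<1$, $\psi_0'(x)>0$ and the ratio decreases in $b$. For $x>1$, $\psi_0'(x)<0$ and the ratio increases in $b$. The integral therefore decreases in $b$, and $\ell$ attains its minimum over $[0,g^*]$ at an endpoint. Clearly $\ell(g^*)>m_0(g^*)=\bar m$. It remains to check that $\ell(0)>\bar m$.

\medskip
This takes two values of special functions. First, let $E_1$ be the exponential integral and $\gamma_E$ Euler's constant. The alternating series $E_1(1/2)=\log2-\gamma_E-\sum_{k\ge1}(-1/2)^k/(k\cdot k!)=0.55977\ldots$ gives
$$\ell(0)=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{e^{-y/2}}{1+y}\,dy=\sqrt{\frac e{2\pi}}\,E_1(1/2)>0.368.$$
Second, the function $W(z)=\int_0^\infty e^{-zy-y^2/2}dy$ satisfies $W'=zW-1$, so that
$$W(z)=\sqrt{\pi/2}\;e^{z^2/2}-\sum_{k\ge0}\frac{z^{2k+1}}{1\cdot3\cdots(2k+1)}.$$
By Fubini's theorem, $W(1-ig)=E[1/(1-i(g+Z))]=v(g)+im_0(g)$, with $v$ real. The differential equation becomes $m_0'=1-v-gm_0$ and $v'=m_0-gv$. Hence
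$$m_0'(2)=1-v(2)-2m_0(2),\qquad m_0''(2)=2m_0(2)+4v(2)-2.$$
At $z=1-2i$, to five decimals, the exponential term is $-0.11638-0.25429i$ and the terms $k\le14$ sum to $-0.40137-0.61970i$. The moduli of the other terms sum to less than $10^{-6}$. So $v(2)$ and $m_0(2)$ are within $10^{-4}$ of $0.2850$ and $0.3654$, and
$$m_0(2)\le0.3655,\qquad-0.017<m_0'(2)<0,\qquad m_0''(2)<-0.128.$$
By Lemma \ref{lem:shape}, $g^*<2$, and on $[g^*,2]$ we have $\chi\le\chi(2)<0$ and $m_0\ge m_0(2)$. Thus $m_0''\le m_0''(2)$ on that interval, and Taylor's formula gives
$$\bar m\le m_0(2)+\frac{m_0'(2)^2}{2|m_0''(2)|}<0.367<\ell(0).$$

\subsubsection*{Proof of Point 2}

Let $c_q=q(q-1)/2>0$. There is a constant $C$ such that, for all $y\in\R$,
$$\big||1+y|^q-1-qy-c_qy^2\big|\le C\left(|y|^3+|y|^{q+3}\right).$$
Apply this with $y=\pm(\psi(g+Z)-Z)/b$ and with $y=\mp Z/b$. Since $\psi$ is bounded, we obtain, as $b\to\infty$ and uniformly in $g$,
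$$\Lambda_{\psi,q}(g,\pm b)=c_q\,b^{q-2}\left[\Lambda_\psi(g,\pm b')+O(1/b)\right],\qquad b'=\frac b{q-1}.$$
Hence $D_{\psi,q}(b)+D_{\psi,q}(-b)=c_q\,b^{q-2}\,[D_\psi(b')+D_\psi(-b')+O(1/b)]$. By Point 3 of Theorem \ref{thm:limit}, this is negative for large $b$, unless $\psi=0$ almost everywhere. In that case, $D_{\psi,q}=0$.

\begin{thebibliography}{99}

\bibitem[Armstrong et al.(2025)]{aks} Armstrong, T. B., P. Kline and L. Sun (2025). Adapting to misspecification. \emph{Econometrica} 93. arXiv:2305.14265.

\bibitem[Armstrong and Koles\'ar(2020)]{ak} Armstrong, T. B. and M. Koles\'ar (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics} 11, 1--39.

\bibitem[Bhattacharyya(1946)]{bhatt} Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.

\bibitem[Bickel(1983)]{bickel83} Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.

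\bibitem[Bickel(1984)]{bickel84} Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Annals of Statistics} 12, 864--879.

\bibitem[Brown and Low(1996)]{bl} Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

\bibitem[Chen et al.(2021)]{czy} Chen, S., B. Zhang and T. Ye (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

\bibitem[de Chaisemartin and D'Haultf\oe uille(2020)]{dcdh} de Chaisemartin, C. and X. D'Haultf\oe uille (2020). Empirical MSE minimization to estimate a scalar parameter. arXiv:2006.14667.

\bibitem[Efron and Morris(1971)]{em} Efron, B. and C. Morris (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. \emph{Journal of the American Statistical Association} 66, 807--815.

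\bibitem[Hodges and Lehmann(1952)]{hl} Hodges, J. L. and E. L. Lehmann (1952). The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics} 23, 396--407.

\bibitem[Karlin(1968)]{karlin} Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Lin et al.(2026)]{lbd} Lin, Z., P. J. Bickel and P. Ding (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

\bibitem[Magnus(2002)]{magnus} Magnus, J. R. (2002). Estimation of the mean of a univariate normal distribution with known variance. \emph{Econometrics Journal} 5, 225--236.

\bibitem[Oberst et al.(2022)]{oberst} Oberst, M., A. D'Amour, M. Chen, Y. Wang, D. Sontag and S. Yadlowsky (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.

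\bibitem[Thompson(1968)]{thompson} Thompson, J. R. (1968). Some shrinkage techniques for estimating the mean. \emph{Journal of the American Statistical Association} 63, 113--122.

\end{thebibliography}

\end{document}
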